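# Sparse Signal Recovery with Logarithmic Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much memory a linear sampler needs to acquire multi-band signals with unknown spectral support below the Nyquist rate. Consider signals with $k$ bands that occupy a fixed fraction of the spectrum. Every rate above twice the Landau rate is achievable, with a condition number independent of $k$, by a sampler whose outputs each depend on $O(\log k)$ consecutive Nyquist samples. With memory $o(\log k)$, no rate below the Nyquist rate is achievable in this sense. The positive result rests on a general inequality in Hilbert spaces. It shows that a block-diagonal Gaussian operator with logarithmically many rows per block, applied in an incoherent decomposition, obeys Gordon's bound for dense Gaussian matrices on sparse signals, with the same leading constant. In particular, for every $k\le n$ we obtain restricted isometries with the optimal number $O(k\log(en/k))$ of rows that can be applied in $O(n\log n)$ operations.

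## I. Introduction

Guarantees for the recovery of all sparse signals are mostly of two kinds. Those based on coherence cover structured sampling operators, but stop at a sparsity of about the square root of the number of measurements. The optimal ones concern dense random operators, in which each measurement depends on the entire signal.

Pope and Bölcskei [1] unified the first kind in a Hilbert space framework. One of their infinite-dimensional examples is multi-coset sampling of multi-band signals [2], [3]. This scheme operates at twice the Landau rate, and each of its outputs is a single Nyquist sample. Its guarantee concerns uniqueness, however, and does not control the effect of noise as the number of bands grows. The modulated wideband converter [4] instead implements a dense random matrix, using filters whose length is of the order of the reciprocal width of one band.

We ask how local a sampling operator can be if it is to perform as well as a dense one. We show that

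1. block-diagonal Gaussian operators with logarithmically many rows per block obey the bounds known for dense Gaussian operators on sparse and block-sparse signals (Theorems 1 and 2),
2. the optimal number of rows for the restricted isometry property is compatible with $O(n\log n)$ multiplication at every sparsity level (Theorem 3),
3. memory $O(\log k)$ suffices for uniformly stable blind sampling of $k$-band signals, at any rate above twice the Landau rate (Theorems 4 and 5), and
4. memory $\Omega(\log k)$ is necessary for every uniformly stable linear sampler, at any rate below the Nyquist rate (Theorem 6).

The central step is a bound on all linear combinations of independent Gaussian vectors (Lemma 3 in the Appendix). Standard chaining arguments multiply the main term by logarithms. We use a convex potential that evolves by Gaussian smoothing, and the logarithm then enters only additively.

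*Notation.* All Hilbert spaces are real, and $\mathbb C$ is identified with $\mathbb R^2$. Logarithms are natural, $\mathrm e(x)=e^{2\pi ix}$, and $[x]^+=\max\{0,x\}$. The letter $C$ denotes absolute constants that may change from line to line.

We use two standard facts [6], [7]. If $g$ is a centered Gaussian vector with covariance at most $\beta^2I$ and $\varphi$ is $1$-Lipschitz, then

$$\mathbb P\{\varphi(g)>\mathbb E\varphi(g)+\beta u\}\le e^{-u^2/2},\qquad u\ge0. \tag{1}$$

A $p\times q$ matrix $G$ with independent standard normal entries satisfies

$$\mathbb P\{\|G\|>\sqrt p+\sqrt q+u\}\le e^{-u^2/2}. \tag{2}$$

## II. Signal and Sampling Model

Let $\mathscr H=\bigoplus_{i=1}^n\mathscr H^{(i)}$ be an orthogonal sum of spaces of dimension at most $d<\infty$. Infinite-dimensional signals are treated from Sec. V-C on. As in [1], $x^{(i)}$ is the component of $x$ in $\mathscr H^{(i)}$, $\|x\|_{\mathscr H,0}$ is the number of nonzero components, and $\|x\|_{\mathscr H,1}=\sum_i\|x^{(i)}\|$.

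The signal is accessed through $J$ *cells*. These are linear maps $A_1,\dots,A_J$ from $\mathscr H$ to Euclidean spaces such that

$$\sum_{j=1}^J\|A_jx\|^2=\|x\|^2,\qquad x\in\mathscr H.$$

In the main example, the $\mathscr H^{(i)}$ correspond to frequencies and $A_j$ restricts the signal to the $j$th time interval.

A *local Gaussian sampling operator* takes $r$ measurements of each cell:

$$\Phi x=r^{-1/2}\,(G_1A_1x,\dots,G_JA_Jx). \tag{3}$$

Here the $G_j$ are independent matrices with $r$ rows and independent standard normal entries. The total number of measurements is $m=rJ$. The case $J=1$ is a dense Gaussian operator.

## III. Definitions of Coherence and Width

Two quantities govern the behavior of (3). The first describes the cells.

**Definition 1 (Coherence).** The coherence of the cells with the subspaces $\mathscr H^{(i)}$ is

$$\mu=\max_{i,j}\big\|A_j|_{\mathscr H^{(i)}}\big\|.$$

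When the cells form an orthogonal decomposition of $\mathscr H$, this is the mutual Hilbert space coherence of [1, Def. 2]. We always have $J^{-1/2}\le\mu\le1$. The cells are *maximally incoherent* if $\mu=J^{-1/2}$.

The second quantity describes the signals. Call a function $\Psi\colon\mathscr H\to\mathbb R$ *separable* if $\Psi(v)=\sum_i\Psi_i(v^{(i)})$. Throughout, $g$ is a standard Gaussian vector in $\mathscr H$.

**Definition 2 (Separable width).** For a nonempty set $\mathcal K$ of unit vectors, $w(\mathcal K)$ is the infimum of $\mathbb E\Psi(g)$ over all even, convex, separable $\Psi$ with

$$\Psi(v)\ge\sup_{x\in\mathcal K}\langle v,x\rangle\qquad\text{for all }v\in\mathscr H.$$

The separable width is at least the Gaussian width $\mathbb E\sup_{x\in\mathcal K}\langle g,x\rangle$. For sparse signals, the usual estimate of the Gaussian width bounds it as well. For $1\le s\le n$, set

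$$\mathcal K_s=\{x:\|x\|=1,\ \|x\|_{\mathscr H,1}\le\sqrt s\}.$$

This set contains all unit vectors with $\|x\|_{\mathscr H,0}\le s$.

**Lemma 1.** We have $w(\mathcal K_s)\le\omega(s)$, where

$$\omega(s)=\sqrt s\,\Big(\sqrt d+\sqrt2+\sqrt{2\log(n/s)}\Big).$$

*Proof.* Let $\theta=\sqrt d+\sqrt{2\log(n/s)}$ and $S(v)=\sum_i([\|v^{(i)}\|-\theta]^+)^2$. For $x\in\mathcal K_s$,

$$\langle v,x\rangle\le\theta\sqrt s+\sqrt{S(v)}\le\theta\sqrt s+\sqrt{s/2}+S(v)/\sqrt{8s}.$$

The right-hand side is even, convex, and separable. By (1), $\mathbb P\{\|g^{(i)}\|>\theta+u\}\le(s/n)e^{-u^2/2}$. Integration gives $\mathbb ES(g)\le2s$, and the claim follows. ∎

## IV. Recovery Thresholds

All our achievability results follow from one inequality, which is proved in the Appendix.

**Theorem 1 (Deviation inequality).** Let $\Phi$ be as in (3), let $\mathcal K$ be a nonempty set of unit vectors, and let $0<\varepsilon\le1$ and $t\ge0$. With probability at least $1-e^{-t}$,

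$$\sup_{x\in\mathcal K}\big|\|\Phi x\|-1\big|\le(1+\varepsilon)\frac{\mu\,w(\mathcal K)}{\sqrt r}+C\sqrt{\frac{\log(2J/\varepsilon)+t}{\varepsilon r}}. \tag{4}$$

For maximally incoherent cells, the first term is $(1+\varepsilon)w(\mathcal K)/\sqrt m$. In Gordon's bound [5] for dense operators, the main term is the Gaussian width divided by $\sqrt m$. For integer $s$, the Gaussian width of the $s$-sparse unit vectors is $(1-o(1))\omega(s)$, both when $n/s\to\infty$ with $d$ fixed and when $d/\log(en/s)\to\infty$. Hence the two bounds have the same leading constant in these regimes. The second term in (4) is small once $r$ is a large multiple of $\log(2J)$.

*Remark.* For general sets, $w$ cannot be replaced by the Gaussian width. If the cells are orthogonal and have dimension $2r$, the unit sphere of one cell has Gaussian width at most $\sqrt{2r}$, and yet it meets $\ker\Phi$.

Recall from [1] that $\mathscr H$-BP minimizes $\|\hat x\|_{\mathscr H,1}$ subject to $\Phi\hat x=\Phi x$.

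**Theorem 2 (Restricted isometry and kernel uncertainty relation).** Let $1\le s\le n$, $0<\varepsilon\le1$, $0<\eta<1$, and $t\ge0$. Suppose that

$$\eta\sqrt r\ge(1+\varepsilon)\mu\,\omega(s)+C\sqrt{(\log(2J/\varepsilon)+t)/\varepsilon}. \tag{5}$$

Then the following hold simultaneously with probability at least $1-e^{-t}$.

(a) If $\|x\|_{\mathscr H,0}\le s$, then $(1-\eta)\|x\|\le\|\Phi x\|\le(1+\eta)\|x\|$.

(b) Every nonzero $h\in\ker\Phi$ satisfies $\|h\|_{\mathscr H,1}>\sqrt s\,\|h\|$.

(c) $\mathscr H$-BP recovers every $x$ with $\|x\|_{\mathscr H,0}\le s/4$.

*Proof.* Theorem 1 and Lemma 1 give $|\|\Phi x\|-1|\le\eta$ on $\mathcal K_s$, which implies (a) and (b). Let $x$ occupy the subspaces indexed by $\mathcal S$, with $|\mathcal S|\le s/4$. For nonzero $h\in\ker\Phi$, (b) gives

$$\sum_{i\in\mathcal S}\|h^{(i)}\|\le\tfrac12\sqrt s\,\|h\|<\tfrac12\|h\|_{\mathscr H,1}.$$

Hence $\|x+h\|_{\mathscr H,1}>\|x\|_{\mathscr H,1}$. ∎

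## V. Discussion of Recovery Thresholds

We now specialize Theorem 2 to three signal models and compare it with earlier bounds.

### A. Sparse signals

Let $\mathscr H=\mathbb R^n$ and $d=1$. Take an orthogonal matrix with entries of modulus $n^{-1/2}$, and split its rows into $J$ cells of equal size. These cells are maximally incoherent.

For operators of this form, Eftekhari et al. [8] established the restricted isometry property of order $k$ with $m=O(k\log^2k\log^2n)$, for any $r$. Theorem 2 shows that $m=O(k\log(en/k))$ suffices once $r\ge C\log(2J)$. Because the blocks are so short, the operator is also fast.

**Theorem 3 (Fast restricted isometries).** For all $1\le k\le n$ and $0<\eta<1$, there is a real matrix $\Phi$ with $n$ columns and at most $C\eta^{-2}k\log(en/k)$ rows such that

$$(1-\eta)\|x\|\le\|\Phi x\|\le(1+\eta)\|x\|\qquad\text{for all $k$-sparse }x.$$

Both $\Phi$ and $\Phi^T$ can be applied in $O(\eta^{-2}n\log(en))$ operations.

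*Proof.* After padding with zeros, we may assume that $n$ is a power of two. Use the normalized Walsh–Hadamard matrix. Let $J$ be the largest power of two not exceeding $k\log(en/k)/\log(en)$, a number in $[1,n]$. Let $r=\lceil C_1\eta^{-2}\log(en)\rceil$.

For a large absolute constant $C_1$, condition (5) holds with $s=k$, $\varepsilon=1$, and $t=\log(en)$, and $m=rJ$ obeys the stated bound. The transform costs $O(n\log n)$ operations, and the matrices $G_j$ have $rn$ entries in total. ∎

For fixed small $\eta$, this number of rows is optimal up to a constant [7, Ch. 10]. Subsampled Fourier and Hadamard matrices achieve $O(k\log^2k\log n)$ rows [9]; see [10] for recent progress. Random subsampling of a Hadamard matrix needs $\Omega(k\log k\log(n/k))$ rows over a wide range of $k$ [11].

The construction closest to ours is that of Nelson, Price, and Wootters [12]. It forms sparse random combinations of Fourier rows and also has excess logarithmic factors. To our knowledge, the optimal number of rows together with $O(n\log n)$ multiplication was previously available in the sparse regime only for $k$ up to about $\sqrt n$ [13], [14]; see also [15].

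### B. Block-sparsity

Let all subspaces have dimension $d$, and let the cells be maximally incoherent. An example is $\mathscr H=\mathbb R^n\otimes\mathbb R^d$, with the cells of Sec. V-A acting on the first factor.

Suppose that $d/\log(en/k)\to\infty$ and $r/\log(2J)\to\infty$. Theorem 2 with $s=4k\le n$ shows that $\mathscr H$-BP recovers all signals with $k$ active blocks from $(4+o(1))kd$ measurements. For $k/n\to0$, this agrees with Stojnic's threshold for dense Gaussian matrices with long blocks [16]. The earlier bounds for block-diagonal matrices and group-sparse signals contain additional polylogarithmic factors [17].

### C. Multi-band signals

We identify a band-limited signal with its sequence $f\in\ell_2(\mathbb Z;\mathbb C)$ of Nyquist samples, and write $\hat f(\xi)=\sum_tf(t)\mathrm e(-\xi t)$ for $\xi\in\mathbb R/\mathbb Z$.

Let $\mathcal M(k,\alpha)$ be the set of all $f$ such that $\hat f$ vanishes outside some union of at most $k$ intervals of total length at most $\alpha$. The intervals are unknown to the sampler. The Nyquist rate is $1$ and the Landau rate is $\alpha$. The model in [1], with $k$ active bands out of $n$, is contained in $\mathcal M(k,k/n)$.

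**Definition 3 (Memory and rate).** A *sampler with memory $R$* is a map $\Phi f=(\phi_\lambda(f))_\lambda$, given by countably many real-valued, real-linear functionals with time stamps $t_\lambda\in\mathbb Z$, such that $\phi_\lambda(f)$ depends only on $f(t_\lambda-R+1),\dots,f(t_\lambda)$. Its *rate* is

$$\liminf_{T\to\infty}\frac{|\{\lambda:0\le t_\lambda<T\}|}{2T}.$$

Outputs are measured in the $\ell_2$-norm, and two real outputs count as one complex sample. No periodicity is assumed. Multi-coset samplers have memory $1$.

To build samplers from finite operators, let $N=JR$ and split $\mathbb Z_N$ into $J$ cells of $R$ consecutive times. Let $\Phi_0$ be an operator on $\mathbb C^N$ that acts on each cell separately. Its *periodic extension* applies block number $j\bmod J$ to the samples in $[jR,(j+1)R)$, for every $j\in\mathbb Z$. This is a sampler with memory $R$ and norm $\|\Phi_0\|$.

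**Lemma 2.** Let $D\ge3$ be an integer dividing $J$. Suppose that $a\|x\|\le\|\Phi_0x\|\le a'\|x\|$ for all $x\in\mathbb C^N$ with at most $\alpha N+3kD^2$ nonzero DFT coefficients. Set $\Delta=4\|\Phi_0\|/\sqrt D$. Then the periodic extension satisfies

$$(a-\Delta)\|f\|\le\|\Phi f\|\le(a'+\Delta)\|f\|,\qquad f\in\mathcal M(k,\alpha).$$

*Proof.* Let $\Omega$ be the union of the bands of $f$. Let $\mathcal S$ consist of the $l\in\mathbb Z_N$ with $\operatorname{dist}(l/N,\Omega)<D^2/N$. Then $|\mathcal S|\le\alpha N+3kD^2$.

Put $\ell=N/D$. For a multiple $t_0$ of $\ell$, consider the windows $t_0+pN+[0,N)$, $p\in\mathbb Z$. By averaging, we can choose $t_0$ so that the first $\ell$ and the last $\ell$ samples of all windows together carry energy at most $2\|f\|^2/D$.

Let $f_p$ be the restriction of $f$ to window $p$, with time read modulo $N$. Each window consists of whole cells, so $\|\Phi f\|^2=\sum_p\|\Phi_0f_p\|^2$.

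The trapezoid $\chi=\ell^{-1}1_{[0,\ell)}*1_{[0,N-\ell]}$ is supported in $[0,N)$, takes values in $[0,1]$, and equals $1$ on $[\ell,N-\ell)$. Its transform satisfies $|\hat\chi(\xi)|\le1/(4\ell\xi^2)$ for $|\xi|\le1/2$. Let $u_p(l)$ be the unitary DFT coefficients of $f_p$ multiplied by $\chi(\cdot-t_0-pN)$. Parseval's identity in $p$ gives

$$\sum_p|u_p(l)|^2\le\frac1{N^2}\int_0^{1/N}\Big(\sum_{j\in\mathbb Z_N}\big|\hat f(\theta+\tfrac jN)\big|\,\big|\hat\chi(\tfrac{l-j}N-\theta)\big|\Big)^2d\theta.$$

For $l\notin\mathcal S$, only arguments of $\hat\chi$ at distance at least $D^2/N$ from $\mathbb Z$ contribute. For each $\theta$, the sum of $|\hat\chi|$ over these arguments is at most

$$\frac{N^2}{2\ell}\sum_{i\ge0}(D^2+i)^{-2}\le\frac ND.$$

Young's inequality on $\mathbb Z_N$ now yields $\sum_p\sum_{l\notin\mathcal S}|u_p(l)|^2\le\|f\|^2/D^2$.

Let $f_p'$ be the projection of $f_p$ onto the frequencies in $\mathcal S$. We have shown that

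$$\Big(\sum_p\|f_p-f_p'\|^2\Big)^{1/2}\le\Big(\sqrt{2/D}+1/D\Big)\|f\|\le\frac{2\|f\|}{\sqrt D}.$$

Apply the hypothesis to each $f_p'$, and use the triangle inequality and $a\le\|\Phi_0\|$. ∎

**Theorem 4 (Nearly isometric blind sampling).** For $k\ge1$, $0<\alpha\le1/2$, and $0<\eta<1$, there is a sampler with

$$\text{rate}\le C\eta^{-2}\alpha\log(1/\alpha),\qquad\text{memory}\le C\alpha^{-1}\log\frac{k}{\alpha\eta},$$

such that $\big|\|\Phi f\|-\|f\|\big|\le\eta\|f\|$ for all $f\in\mathcal M(k,\alpha)$.

*Proof.* For a large absolute constant $C_1$, set

$$D=\Big\lceil\frac{576}{\alpha\eta^2}\Big\rceil,\quad J=3kD^2,\quad R=\Big\lceil\frac{\log(2J)}\alpha\Big\rceil,\quad r=\Big\lceil\frac{C_1\alpha R\log(1/\alpha)}{\eta^2}\Big\rceil.$$

Decompose $\mathbb C^N$ by DFT frequencies, so that $d=2$. The time cells are maximally incoherent with this decomposition. Let $\Phi_0$ be as in (3).

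Condition (5) holds with $s=2\alpha N$, $\varepsilon=1$, $t=2$, and $\eta/2$ in place of $\eta$. By (2), $\|\Phi_0\|\le2+\sqrt{2R/r}\le3/\sqrt\alpha$ with probability at least $3/4$. Fix a realization for which this bound and Theorem 2(a) both hold. Since $3kD^2=J\le\alpha N$, Lemma 2 applies with $\Delta\le\eta/2$. The rate is $r/(2R)$. ∎

This sampler is a bank of $r$ modulate-and-integrate channels with Gaussian weights. For the single-channel random demodulator with $k$ tones out of $n$, the uniform guarantee in [18] uses $O(k\log^6n)$ measurements.

In the model of [1] with $k\le n/6$, recovery is simple. Apply Theorem 4 to $\mathcal M(3k,3k/n)$ with $\eta=1/10$. Given $y=\Phi f+z$, start from $f_0=0$ and let $f_{j+1}$ consist of the $k$ strongest bands of $q_j=f_j+\Phi^T(y-\Phi f_j)$. As in [7, Sec. 6.3], we have $\|f_{j+1}-f\|^2\le2\langle q_j-f,f_{j+1}-f\rangle$, and hence

$$\|f_{j+1}-f\|\le\tfrac12\|f_j-f\|+3\|z\|.$$

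### D. Relation to further results

The form of (4) resembles the spectral norm bound of Bandeira and van Handel [19] for matrices with independent entries. For the sphere of one fixed subspace, related bounds follow from the theory in [20]. Here we must control exponentially many subspaces at once.

Our proof uses a blockwise Gaussian comparison, a version of which appears in [21]. Grouping sorted coefficients dyadically is a standard device, used for example in [22]. Uniform convexity was used to shorten chaining arguments in [23]. The new ingredient is the smoothed potential in Lemma 3, whose negative drift absorbs the chaining errors.

## VI. Memory and the Minimal Sampling Rate

Twice the Landau rate is the minimal rate for blind sampling [3]. We now determine the memory needed to approach it with uniform stability.

The *condition number* $\kappa(\Phi;k,\alpha)$ is the ratio of the supremum to the infimum of $\|\Phi(f-f')\|/\|f-f'\|$ over distinct $f,f'\in\mathcal M(k,\alpha)$. We set it to $\infty$ if the supremum is infinite or the infimum is zero. It controls the noise amplification of any decoder that returns a signal of $\mathcal M(k,\alpha)$ consistent with the data.

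**Theorem 5 (Logarithmic memory suffices).** Let $0<2\alpha<\delta<1$. There is a constant $K=K(\alpha,\delta)$ such that, for every $k\ge2$, some sampler of rate at most $\delta$ and memory at most $K\log k$ satisfies $\kappa(\Phi;k,\alpha)\le K$.

**Theorem 6 (Logarithmic memory is necessary).** Let $0<\delta<1$. There is a constant $c_\delta>0$ such that, for all $0<\alpha\le1$ and $k\ge2$, every sampler of rate at most $\delta$ and memory $R$ satisfies

$$\kappa(\Phi;k,\alpha)\ge c_\delta\,\alpha\Big(\frac{\log k}R\Big)^{1/11}.$$

Thus, at every fixed rate in $(2\alpha,1)$, the least memory compatible with a bounded condition number is of order $\log k$. We do not determine the constant in front of $\log k$. The constant in Theorem 5 is large, and we do not claim an efficient decoder for that sampler.

For point sampling, the qualitative failure of uniform stability goes back to Olevskii and Ulanovskii [24]. Theorem 6 is quantitative and covers arbitrary local linear processing.

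### A. Proof of Theorem 5

A direct use of Theorem 2 loses a factor $\log(1/\alpha)$ in the rate. We avoid this loss by converting sparsity into block-sparsity at several levels, in the spirit of generalized concatenated codes [25]. Graded weights then allow one operator to serve every distribution of the sparsity among the levels.

*1) Levels.* Fix $\rho\in(2\alpha,\delta)$. Choose integers $Q$ and $b$ with

$$\rho+\frac3Q\le\delta,\qquad\frac{1+\sqrt{\log Q}}{\sqrt b}\le\frac1{16Q}.$$

Put $L=Qb$. Let $R$ be a multiple of $LQ$, and set $N=JR$ and $B=N/L$.

For $x\in\mathbb C^N$ and $0\le l<L$, let $u_l$ be the unitary DFT on $\mathbb Z_B$ of the coset sequence $t\mapsto x(Lt+l)$. If $X$ is the unitary DFT of $x$, then

$$u_l(v)=\frac{\mathrm e(vl/N)}{\sqrt L}\sum_{i=0}^{L-1}X(v+Bi)\,\mathrm e(il/L),\qquad0\le v<B.$$

Let $k_v$ be the number of nonzero coefficients $X(v+Bi)$. Any $k_v$ columns of the first $k_v$ rows of the $L$-point DFT form an invertible Vandermonde matrix. Hence there is $M\ge1$, depending only on $L$, such that

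$$\sum_{l<L}|u_l(v)|^2\le M^2\sum_{l<k_v}|u_l(v)|^2. \tag{6}$$

For $1\le q\le Q$, let $\mathscr H_q$ be the space of signals supported on the times $t$ with $(q-1)b\le t\bmod L<qb$. Write $x_q$ for the component of $x$ in $\mathscr H_q$. The frequencies $v$ split $\mathscr H_q$ into $B$ orthogonal subspaces of real dimension $2b$, with coordinates $(u_l(v))_{(q-1)b\le l<qb}$. In each such subspace every coset sequence has constant modulus. The time cells are therefore maximally incoherent with this decomposition.

*2) The operator.* Put $K_0=\lfloor\rho Q^2+3Q\rfloor$. For $1\le c\le K_0$ and $1\le q\le Q$, let $\Phi_{c,q}$ be independent local Gaussian operators on $\mathscr H_q$ with $2R/Q^2$ rows per cell.

Suppose that $R\ge C_Q\log(2J)$, where $C_Q$ is large and depends only on $Q$. Then the following hold with positive probability.

(i) $\|\Phi_{c,q}\|\le3Q$ for all $c$ and $q$.

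(ii) If $1\le i\le Q$, if $I$ is a set of $i+1$ indices, and if $z\in\mathscr H_q$ occupies at most $iB/Q$ subspaces, then

$$\Big(\sum_{c\in I}\|\Phi_{c,q}z\|^2\Big)^{1/2}\ge\frac{\|z\|}{16Q}.$$

Property (i) follows from (2). For (ii), stack the operators indexed by $I$ and divide by $\sqrt{i+1}$. This is a local Gaussian operator with $m=2bB(i+1)/Q$. With $\varepsilon=1/(16Q)$, Lemma 1 bounds the first term in (4) by

$$\sqrt{\frac i{i+1}}\Big(1+\frac1{16Q}\Big)^2\le1-\frac1{8Q}.$$

The number of triples $(q,i,I)$ is bounded in terms of $Q$. So we can take $t$ large enough for a union bound, and then $C_Q$ large enough that the second term in (4) is at most $1/(16Q)$.

Fix operators satisfying (i) and (ii). For a small $\theta\in(0,1)$, depending only on $M$ and $Q$, define

$$\Phi_0x=(y_c)_{c=1}^{K_0},\qquad y_c=\sum_{q=1}^Q\theta^{2cq}\,\Phi_{c,q}x_q.$$

This operator acts on each cell separately and has norm at most $3K_0Q^2$. Its periodic extension has rate $K_0/Q^2\le\delta$.

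*3) The lower bound.* Let $x\ne0$ have at most $\rho N$ nonzero DFT coefficients. Set

$$V_q=\{v:k_v>(q-1)b\},\qquad i_q=\lceil Q|V_q|/B\rceil.$$

Since $\sum_q|V_q|=\sum_v\lceil k_v/b\rceil\le(\rho Q+1)B$, we have $\sum_q(i_q+1)\le K_0$. Define

$$c_q=\sum_{p>q}(i_p+1),\qquad\lambda_1=1,\qquad\lambda_{q+1}=\theta^{2c_q+1}\lambda_q.$$

Choose $q$ to maximize $\lambda_q\|x_q\|$, and normalize $x$ so that $\|x_q\|=1$. Then

$$\|x_p\|\le\theta\quad(p<q),\qquad\|x\|\le\sqrt Q\,\theta^{-(2K_0+1)Q}. \tag{7}$$

Let $z$ be the part of $x_q$ with frequencies in $V_q$. By (6) and (7), $\|x_q-z\|\le MQ\theta$. For small $\theta$, this forces $z\neq0$ and hence $i_q\ge1$.

Let $I=\{c:c_q<c\le c_{q-1}\}$, a set of $i_q+1$ indices, and take $c\in I$. The ratio of term $p+1$ to term $p$ in the sequence $\theta^{2cp}/\lambda_p$ is $\theta^{2(c-c_p)-1}$. It is at least $1/\theta$ for $p<q$ and at most $\theta$ for $p\ge q$. Together with the choice of $q$, this gives

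$$\theta^{2cp}\|x_p\|\le\theta\cdot\theta^{2cq}\qquad(p\ne q).$$

By (i), it follows that $\|\theta^{-2cq}y_c-\Phi_{c,q}z\|\le6MQ^2\theta$. Property (ii) now yields

$$\Big(\sum_{c\in I}\|\theta^{-2cq}y_c\|^2\Big)^{1/2}\ge\frac{1-MQ\theta}{16Q}-6MQ^2\theta\sqrt{Q+1}\ge\frac1{32Q}$$

for small $\theta$. In view of (7), we obtain $\|\Phi_0x\|\ge a\|x\|$ with a constant $a>0$ that does not depend on $J$ or $R$.

*4) Passage to multi-band signals.* Choose an integer $D\ge3$ with $12K_0Q^2/\sqrt D\le a/2$. Set $J=6kD^2\lceil1/(\rho-2\alpha)\rceil$, and take the least admissible $R$. Then $R=O_{\alpha,\delta}(\log k)$ and $2\alpha N+6kD^2\le\rho N$.

Differences of signals in $\mathcal M(k,\alpha)$ lie in $\mathcal M(2k,2\alpha)$. Lemma 2 therefore gives $\kappa(\Phi;k,\alpha)\le6K_0Q^2/a$. ∎

### B. Proof of Theorem 6

The idea is that many time windows support a vector in $\ker\Phi$. If the memory is short, nearly the same vector recurs along an additive cube of windows. The sum of these copies has a concentrated spectrum.

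Let $a$ and $a'$ be the infimum and the supremum in the definition of $\kappa$. We may assume $0<a\le a'<\infty$. Every sequence is an orthogonal sum of $\lceil1/\alpha\rceil$ signals in $\mathcal M(1,\alpha)$, so

$$\|\Phi\|\le a'\sqrt{2/\alpha}. \tag{8}$$

Put $\zeta=(1-\delta)/4$, $W=\lceil R/\zeta\rceil$, $n=\lceil k/\alpha\rceil$, and $T=\lfloor n/W\rfloor$. Let $p\ge1$ be an integer with

$$C_\delta\,p\,2^pR\le\log k, \tag{9}$$

where $C_\delta$ is large, and set $\eta=(15/16)^p$.

*1) Local kernel vectors.* Split $\mathbb Z$ into windows $[jW,(j+1)W)$. By the rate assumption, some run of $T$ consecutive windows contains at most $2(1-3\zeta)WT$ time stamps. At least $2\zeta T$ windows of this run contain at most $2(1-\zeta)W\le2(W-R)$ time stamps each.

Consider such a window. The signals supported on its first $W-R+1$ samples form a space of real dimension $2(W-R+1)$. They are seen only by functionals with time stamps in that window. Hence the window supports a unit vector in $\ker\Phi$.

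The unit sphere of $\mathbb C^W$ has an $\eta$-net with at most $(3/\eta)^{2W}$ points. So there are a unit vector $v$ supported in $[0,W)$ and a set $E_0$ of at least $\gamma T$ indices in the run, where $\gamma=2\zeta(\eta/3)^{2W}$, with the following property. For each $j\in E_0$, the translate $v(\cdot-jW)$ is within $\eta$ of a kernel vector supported in window $j$.

*2) A cube of windows.* We follow the proof of Szemerédi's cube lemma [26]. By (9),

$$T(\gamma/4)^{2^p}\ge3^p.$$

Suppose that $i<p$, and that positive integers $a_1,\dots,a_i$ and a set $E_i$ with $|E_i|\ge4T(\gamma/4)^{2^i}$ have been chosen. Exclude the positive integers of the form $\sum_{j\le i}\epsilon_ja_j$ with $\epsilon_j\in\{0,\pm1\}$. There are at most $(3^i-1)/2$ of these.

The sum of $|E_i\cap(E_i-h)|$ over the remaining $h\in[1,T)$ is at least

$$\tfrac12|E_i|(|E_i|-3^i)\ge\tfrac14|E_i|^2.$$

Hence one of them, say $a_{i+1}$, gives a set $E_{i+1}=E_i\cap(E_i-a_{i+1})$ of size at least $4T(\gamma/4)^{2^{i+1}}$.

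After $p$ steps, pick $j_0\in E_p$. The $2^p$ integers $j_0+\sum_{i\in S}a_i$, $S\subseteq\{1,\dots,p\}$, are distinct and belong to $E_0$.

*3) Spectral concentration.* For signs $\sigma_1,\dots,\sigma_p$, define

$$f=\sum_{S}\Big(\prod_{i\in S}\sigma_i\Big)\,v\Big(\cdot-Wj_0-W\sum_{i\in S}a_i\Big).$$

The summands lie in distinct windows. Therefore $\|f\|=2^{p/2}$ and $\|\Phi f\|\le\eta\|\Phi\|\|f\|$.

We have $|\hat f(\xi)|=|\hat v(\xi)||P(W\xi)|$, where $P(\theta)=\prod_i(1+\sigma_i\mathrm e(-a_i\theta))$. Since $W^{-1}\sum_{l<W}|\hat v((\theta+l)/W)|^2=1$ for every $\theta$, the Cauchy–Schwarz inequality gives $\|\hat f\|_{L_1}\le\|P\|_{L_1}$.

For $|c|\le1$, we have $\frac12(\sqrt{1+c}+\sqrt{1-c})\le1-c^2/8$. Averaging over independent uniform signs thus gives

$$\mathbb E\|P\|_{L_1}\le2^{p/2}\int_0^1\prod_{i=1}^p\frac{15-\cos(4\pi a_i\theta)}{16}\,d\theta=2^{p/2}\eta.$$

The equality holds because no nontrivial combination of the $a_i$ with coefficients in $\{0,\pm1\}$ vanishes. Fix signs for which $\|\hat f\|_{L_1}\le\eta\|f\|$.

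Split $\mathbb R/\mathbb Z$ into $n$ equal intervals $\mathcal I_i$. The support of $f$ lies in $n$ consecutive integers, so $|\hat f|=|F|$ for a trigonometric polynomial $F$ of degree less than $n$. We have $\sup_{\mathcal I_i}|F|\le\int_{\mathcal I_i}(n|F|+|F'|)$. With Bernstein's inequality $\|F'\|_{L_1}\le2\pi n\|F\|_{L_1}$, this gives

$$\sum_i\|\hat f\|_{L_2(\mathcal I_i)}\le(1+2\pi)\sqrt n\,\eta\|f\|.$$

Let $f'\in\mathcal M(k,\alpha)$ consist of the $k$ strongest of these bands. Each discarded term is at most $1/k$ times the sum, and so

$$\|f-f'\|\le(1+2\pi)\sqrt{n/k}\,\eta\|f\|\le12\alpha^{-1/2}\eta\|f\|.$$

*4) Conclusion.* Suppose that $12\alpha^{-1/2}\eta\le1/2$. Then $\|f'\|\ge\|f\|/2$ and $\|\Phi f'\|\le13\alpha^{-1/2}\eta\|\Phi\|\|f\|$. By (8),

$$\kappa(\Phi;k,\alpha)\ge\frac\alpha{37}\Big(\frac{16}{15}\Big)^p.$$

If $12\alpha^{-1/2}\eta>1/2$, the same bound holds because its right-hand side is less than $1$.

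Take the largest $p$ satisfying (9). The theorem follows from $(16/15)^{11}>2$. If no $p\ge1$ satisfies (9), it follows from $\kappa\ge1$. ∎

## Appendix: Proof of Theorem 1

### A. A uniform bound for Gaussian sums

Let $g_1,\dots,g_J$ be independent standard Gaussian vectors, and set $\gamma_j=A_j^Tg_j$. The covariances $P_j=A_j^TA_j$ sum to $I$. The compression of each $P_j$ to each $\mathscr H^{(i)}$ is at most $\mu^2I$.

**Lemma 3.** Let $F\colon\mathscr H\to\mathbb R$ be even, convex, and separable, with a $1$-Lipschitz gradient. Let $\mathcal A\subset\mathbb R$ be finite and nonempty, let $0<\varepsilon\le1$ and $t\ge0$, and put $\Lambda=\log(|\mathcal A|J)+t+1$. With probability at least $1-e^{-t}$, all $b\in\mathcal A^J$ with $\|b\|\le1$ satisfy

$$F\Big(\sum_jb_j\gamma_j\Big)\le\mathbb EF\big((1+\varepsilon)\mu g\big)+\frac{200\Lambda}\varepsilon.$$

*Proof.*

*1) The potential.* Order the entries of $b$ by decreasing modulus, breaking ties by index. Let $T_\ell$ contain the indices in positions $2^{\ell-1},\dots,2^\ell-1$, for $1\le\ell\le L=\lceil\log_2(J+1)\rceil$. The last group may be shorter. Put $\beta_\ell=\max_{j\in T_\ell}|b_j|$. For $\ell\ge2$, the entries in positions $2^{\ell-2}+1,\dots,2^{\ell-1}$ have modulus at least $\beta_\ell$. Hence

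$$\sum_\ell2^\ell\beta_\ell^2\le4. \tag{10}$$

Define

$$u_\ell=\sum_{j\in T_\ell}b_j\gamma_j,\qquad v_\ell=\sum_{i\le\ell}u_i,\qquad s_\ell^2=\mu^2\sum_{j\in T_\ell}b_j^2,\qquad\tau_\ell^2=\mu^2-\sum_{i\le\ell}s_i^2.$$

With $g$ independent of the $\gamma_j$, the potential is

$$F_\ell(v)=\mathbb E_gF\big(v+(1+\varepsilon)\tau_\ell g\big),\qquad0\le\ell\le L.$$

Each $F_\ell$ is even, convex, and separable, with a $1$-Lipschitz gradient. Moreover, $F_L\ge F$ by Jensen's inequality, and

$$F_{\ell-1}(v)=\mathbb E_gF_\ell\big(v+(1+\varepsilon)s_\ell g\big). \tag{11}$$

Set $x_\ell=\nabla F_\ell(v_{\ell-1})$ and

$$D_\ell(u)=F_\ell(v_{\ell-1}+u)-F_\ell(v_{\ell-1})-\langle x_\ell,u\rangle,\qquad B_\ell=\mathbb E_gD_\ell\big((1+\varepsilon)s_\ell g\big).$$

By (11), $B_\ell=F_{\ell-1}(v_{\ell-1})-F_\ell(v_{\ell-1})$. Telescoping gives

$$F(v_L)-F_0(0)\le\sum_\ell\big(D_\ell(u_\ell)-B_\ell\big)+\sum_\ell\langle x_\ell,u_\ell\rangle. \tag{12}$$

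The function $D_\ell$ is nonnegative and has a $1$-Lipschitz gradient. Evaluating it at $u-\nabla D_\ell(u)$ shows that

$$\|\nabla D_\ell(u)\|^2\le2D_\ell(u). \tag{13}$$

In particular, $\sqrt{D_\ell}$ is $1$-Lipschitz.

Since $F_1$ is even, $x_1=0$. For $\ell\ge2$, put $z_\ell=x_\ell-x_{\ell-1}$. Differentiating (11) gives

$$z_\ell=\nabla D_{\ell-1}(u_{\ell-1})-\mathbb E_g\nabla D_\ell\big((1+\varepsilon)s_\ell g\big).$$

By (13), it follows that

$$\|z_\ell\|\le\sqrt{2D_{\ell-1}(u_{\ell-1})}+\sqrt{2B_\ell}. \tag{14}$$

*2) Two concentration estimates.* Call the ordered list of pairs $(j,b_j)$ with $j\in T_1\cup\dots\cup T_\ell$ a *prefix of depth $\ell$*. There are at most $(|\mathcal A|J)^{2^\ell}$ such prefixes.

Fix one prefix, and condition on the $\gamma_j$ with $j\in U=T_1\cup\dots\cup T_{\ell-1}$. This determines $D_\ell$, $B_\ell$, and $z_\ell$. Put $\eta_\ell=\beta_\ell\sqrt{2^{\ell+1}\Lambda}$.

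The component of $u_\ell$ in each $\mathscr H^{(i)}$ is a centered Gaussian vector with covariance at most $s_\ell^2I$. The function $D_\ell$ is convex and separable, and $D_\ell(0)=0$. Therefore

$$\mathbb ED_\ell(u_\ell)\le\mathbb E_gD_\ell(s_\ell g)\le\frac{B_\ell}{1+\varepsilon}.$$

The full covariance of $u_\ell$ is $\sum_{j\in T_\ell}b_j^2P_j\preceq\beta_\ell^2I$. By (1), except with probability $\exp(-2^\ell\Lambda)$,

$$\sqrt{D_\ell(u_\ell)}\le\sqrt{B_\ell/(1+\varepsilon)}+\eta_\ell. \tag{15}$$

Next let $\ell\ge2$, and consider

$$S_\ell=\sup\Big\{\sum_{j\notin U}c_j\langle z_\ell,\gamma_j\rangle:\ \|c\|\le1,\ \max_j|c_j|\le\beta_\ell\Big\}.$$

The variables $\langle z_\ell,\gamma_j\rangle$, $j\notin U$, are independent centered Gaussians whose variances sum to at most $\|z_\ell\|^2$. Hence $\mathbb ES_\ell\le\|z_\ell\|$. As a function of the standardized variables, $S_\ell$ is $\beta_\ell\|z_\ell\|$-Lipschitz. By (1), except with probability $\exp(-2^\ell\Lambda)$,

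$$S_\ell\le(1+\eta_\ell)\|z_\ell\|. \tag{16}$$

A union bound shows that (15) and (16) hold for all prefixes of all depths, except with probability $2\sum_{\ell\ge1}e^{-2^\ell(t+1)}\le e^{-t}$.

*3) Summation.* Assume this event, take any admissible $b$, and put $B=\sum_\ell B_\ell$. By (10) and $L\le2\Lambda$,

$$\sum_\ell\eta_\ell^2\le8\Lambda,\qquad\sum_\ell(1+\eta_\ell)^2\le18\Lambda.$$

Squaring (15) and summing gives

$$\sum_\ell\big(D_\ell(u_\ell)-B_\ell\big)\le-\frac\varepsilon2B+6\sqrt{B\Lambda}+8\Lambda.$$

By (14) and (15), $(\sum_{\ell\ge2}\|z_\ell\|^2)^{1/2}\le2\sqrt{2B}+4\sqrt\Lambda$. Summation by parts, (16), and the Cauchy–Schwarz inequality give

$$\sum_\ell\langle x_\ell,u_\ell\rangle=\sum_{\ell\ge2}\langle z_\ell,u_\ell+\dots+u_L\rangle\le\sum_{\ell\ge2}S_\ell\le12\sqrt{B\Lambda}+17\Lambda.$$

The right-hand side of (12) is therefore at most

$$-\frac\varepsilon2B+18\sqrt{B\Lambda}+25\Lambda\le\frac{162\Lambda}\varepsilon+25\Lambda\le\frac{200\Lambda}\varepsilon.\qquad∎$$

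### B. From the potential to the width

We may assume that $\mathcal K$ is closed. Let $h(v)=\max_{x\in\mathcal K}\langle v,x\rangle$, and set

$$\Gamma=\max_{\|b\|\le1}h\Big(\sum_jb_j\gamma_j\Big)=\max_{x\in\mathcal K}\Big(\sum_j\langle g_j,A_jx\rangle^2\Big)^{1/2}.$$

We claim that, with probability at least $1-e^{-t}$,

$$\Gamma\le\Gamma_0:=(1+\varepsilon)\mu\,w(\mathcal K)+C\sqrt{(\log(2J/\varepsilon)+t)/\varepsilon}. \tag{17}$$

Put $\varepsilon'=\varepsilon/3$ and $\mathcal A=(\varepsilon'/\sqrt J)\mathbb Z\cap[-1,1]$. Let $\Lambda$ be as in Lemma 3, and set $\sigma=(1+\varepsilon')\mu$ and $\lambda=20\sqrt{\Lambda/\varepsilon'}$. Choose $\Psi$ as in Definition 2 with $\mathbb E\Psi(g)\le w(\mathcal K)+1$. The Moreau envelope

$$F(v)=\min_y\Big\{\lambda\sigma\Psi(y/\sigma)+\tfrac12\|v-y\|^2\Big\}$$

is even, convex, and separable, with a $1$-Lipschitz gradient. The function $h$ is positively homogeneous and $1$-Lipschitz, so

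$$\lambda h(v)-\lambda^2/2\le F(v)\le\lambda\sigma\Psi(v/\sigma).$$

Apply Lemma 3 with $\varepsilon'$ in place of $\varepsilon$. With probability at least $1-e^{-t}$, all $b\in\mathcal A^J$ with $\|b\|\le1$ satisfy

$$h\Big(\sum_jb_j\gamma_j\Big)\le\sigma(w(\mathcal K)+1)+\lambda.$$

Rounding the entries toward zero moves any vector of the unit ball to such a $b$, by a distance of at most $\varepsilon'$. Since $h$ is sublinear, $(1-\varepsilon')\Gamma\le\sigma(w(\mathcal K)+1)+\lambda$. Now (17) follows from $(1+\varepsilon')/(1-\varepsilon')\le1+\varepsilon$.

### C. Gaussian comparison

We use the inequalities of Slepian and Gordon in the following form [6, Sec. 3.3]. Let $X_{x,y}$ and $Y_{x,y}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that $\mathbb EX_{x,y}X_{x',y'}\ge\mathbb EY_{x,y}Y_{x',y'}$ for all indices, with equality when $x=x'$. Then, for every $u\in\mathbb R$,

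$$\begin{aligned}\mathbb P\{\max_x\max_yX_{x,y}>u\}&\le\mathbb P\{\max_x\max_yY_{x,y}>u\},\\ \mathbb P\{\min_x\max_yX_{x,y}<u\}&\le\mathbb P\{\min_x\max_yY_{x,y}<u\}.\end{aligned} \tag{18}$$

Let $x$ range over $\mathcal K$, and let $y=(y_1,\dots,y_J)$ range over the unit sphere of $(\mathbb R^r)^J$. With further independent standard Gaussians $\xi_j\in\mathbb R$ and $h_j\in\mathbb R^r$, define

$$\begin{aligned}X_{x,y}&=\sum_j\big(\langle G_jA_jx,y_j\rangle+\xi_j\|A_jx\|\|y_j\|\big),\\ Y_{x,y}&=\sum_j\big(\|y_j\|\langle g_j,A_jx\rangle+\|A_jx\|\langle h_j,y_j\rangle\big).\end{aligned}$$

The difference of their covariances is

$$\sum_j\big(\|A_jx\|\|A_jx'\|-\langle A_jx,A_jx'\rangle\big)\big(\|y_j\|\|y_j'\|-\langle y_j,y_j'\rangle\big).$$

This is nonnegative and vanishes for $x=x'$, so (18) applies.

For every $x\in\mathcal K$, we have

$$\min_j\|h_j\|-\Gamma\le\max_yY_{x,y}\le\max_j\|h_j\|+\Gamma.$$

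The upper bound follows from the Cauchy–Schwarz inequality. The lower bound follows by taking $y_j=\|A_jx\|h_j/\|h_j\|$. Similarly,

$$\Big|\max_yX_{x,y}-\sqrt r\,\|\Phi x\|\Big|\le\max_j|\xi_j|.$$

Put $E=\sqrt{2(\log(2J)+t)}$. By (1) and $\sqrt r-1\le\mathbb E\|h_j\|\le\sqrt r$, each of the bounds

$$\max_j|\xi_j|\le E,\qquad\max_j\big|\|h_j\|-\sqrt r\big|\le1+E$$

fails with probability at most $e^{-t}$. Combining these with (17) and (18), we obtain

$$\sqrt r\,\sup_{x\in\mathcal K}\big|\|\Phi x\|-1\big|\le\Gamma_0+1+2E$$

with probability at least $1-5e^{-t}$. Replacing $t$ by $t+\log5$ and enlarging $C$ proves (4). ∎
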